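\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true]{hyperref}
\SetAlgorithmName{Mechanism}{mechanism}{List of Mechanisms}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\cE}{\mathcal{E}}

\title{Optimal Preference Elicitation in Convex Markets with Few Winners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anagnostides, Fotakis and Patsilinakos showed that single-item and additive auctions can be run with $1+\epsilon$ bits from the average bidder. We determine what replaces this bound when goods may be complements. Consider $n$ bidders with concave piecewise-linear valuations for $d$ divisible goods, with $k$-bit coefficients. Let $b$ be the number of \emph{pivotal} bidders, that is, the size of the smallest sub-market with the same welfare and prices. It exceeds the number of winners by at most $d$.

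We give a randomized prior-free mechanism that always finds an efficient allocation and equilibrium prices. When $b,d,k=n^{o(1)}$, it elicits $1+b/2+o(1)$ bits per bidder in expectation. We prove that the constant $1+b/2$ is optimal in the worst case among always-correct protocols, already for two goods, provided $k\ge Cb(b+\log n)$. The lower bound allows arbitrary questions and unlimited interaction, and it does not use incentives. An equilibrium of such a market can be verified with $1+o(1)$ bits per bidder, so finding prices costs more than checking them by an unbounded factor. For constant returns to scale, fixed $d\ge2$ and $C_d\log n\le k\le n^{o(1)}$, the optimal number of bits per bidder lies between $(d+1)/2$ and $(d+2)/2$, up to $o(1)$. For subadditive valuations, $1+o(1)$ bits still suffice when $d$, $k$ and the number of bidders willing to buy at equilibrium are $n^{o(1)}$.
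\end{abstract}

\section{Introduction}

A classical argument for markets is that they economize on communication~\cite{Hayek45}. Once the right prices are announced, each participant only has to confirm that she is content with her share, and these confirmations certify efficiency. Much of the theory of communication in allocation problems studies this task of \emph{verification}~\cite{MR74,NS06,Segal07}. An auctioneer without prior information has a harder task, since she must also \emph{discover} the prices.

The difference matters most when the bidders are many and the winners are few. The burden of the auction then falls mainly on people who leave with nothing, and the relevant measure is the number of bits elicited from the average bidder. Verification costs one bit by this measure. General methods of price discovery, such as t\^atonnement and cutting planes, consult every bidder at every iteration.

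Anagnostides, Fotakis and Patsilinakos~\cite{AFP22} showed that in some auctions discovery is essentially free. They set the price from a random sample, and thereby compute the Vickrey outcome with $1+\epsilon$ bits per bidder. They obtain the same bound for a constant number of items with additive valuations. In those auctions prices only rise, so a bidder who declines once can be dismissed. With complements this fails. A new bidder may raise the price of one good and lower the price of another, and earlier refusals become obsolete.

This paper asks how many bits per bidder price discovery requires in general. We study convex markets, where equilibrium prices always exist. When the winners are few, these prices can always be verified at one bit per bidder, so any further cost is due to discovery alone.

\subsection{Our Contributions}

There are $d$ divisible goods, and $n$ bidders have concave piecewise-linear valuations with $k$-bit coefficients. The number of linear pieces is unrestricted. Protocols may be randomized, but they must always be correct. We write $b$ for the number of pivotal bidders (Definition~\ref{def:pivotal}). If an efficient allocation needs $w$ winners, then $w\le b\le w+d$.

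\paragraph{The Cost of Discovery.} Our main result (Corollary~\ref{cor:law}) is that the optimal worst-case expected communication is
\[
\Bigl(1+\frac b2+o(1)\Bigr)\,n ,
\]
whenever $d\ge 2$, the parameters $b,d,k$ are $n^{o(1)}$, and $k\ge Cb(b+\log n)$ for an absolute constant $C$. Every pivotal bidder thus costs the average bidder half a bit.
\begin{itemize}
\item The upper bound (Theorem~\ref{thm:upper}) holds market by market. The mechanism needs no prior and does not know $b$. Groves transfers make it ex-post incentive compatible with no further communication.
\item The lower bound (Theorem~\ref{thm:lower}) is $(1+b/2)n-3b$, and it uses only two goods. It holds for obedient bidders, arbitrary questions and any number of rounds. Even a market with a single winner can require $3/2$ bits per bidder.
\end{itemize}

\paragraph{Constant Returns to Scale.} In this case $b\le d$. For fixed $d\ge2$ and $C_d\log n\le k\le n^{o(1)}$, the optimal number of bits per bidder is between $(d+1)/2-o(1)$ and $(d+2)/2+o(1)$ (Theorem~\ref{thm:crs}). The lower bound also applies to solving a linear program in $d$ variables whose constraints are spread over $n$ machines.

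\paragraph{Markets without Complements.} For contrast, we record that the one-bit phenomenon extends to subadditive valuations by a much simpler argument. This holds for divisible goods when few bidders are willing to buy at equilibrium (Theorem~\ref{thm:sub}). It also holds for the VCG outcome with $d$ indivisible items, up to the cost of one auction among $d(d+1)$ bidders (Theorem~\ref{thm:indiv}). Both statements give $1+o(1)$ bits for $d,k=n^{o(1)}$.

\subsection{Overview of Techniques}

\paragraph{The Mechanism.} We start from Clarkson's algorithm for linear programming~\cite{Clarkson95}: keep a pool of bidders, compute its equilibrium prices, and admit the outsiders who would profit at those prices. Each pass over the population captures a pivotal bidder, which suggests $b+1$ bits per bidder. We make two changes.

First, the pool may have many winners even if the market has only one. Almost everybody may then profit at the pool's prices, and Clarkson's sampling bound fails. We show that some missing pivotal bidder must profit more than all but a few members of the pool. It is therefore enough to admit bidders whose profit exceeds a high quantile of a sample.

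Second, we poll in a random cyclic order, recompute the prices often, and ask about \emph{all} prices announced so far. A pivotal bidder who becomes detectable then stays detectable, and she is found after half a cycle on average.

\paragraph{The Lower Bound.} Arguments about certificates cannot give more than one bit per bidder, so we have to follow the interaction itself. We hide a chain of $b$ bidders in the population. Each of them buys a bundle that shifts the ratio of the remaining supplies slightly. The shift moves the prices into a tiny window in which the next bidder wants to buy. Every bidder has bids in a great many windows, so she cannot tell that she belongs to the chain until her predecessor has spoken. An information-theoretic argument shows that each link requires a fresh search through half of the population. One more full pass is needed to rule out a further link.

\subsection{Related Work}

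The closest work is~\cite{AFP22}, from which we take the question and the measure of cost. That paper mostly treats $k$ as a constant, whereas our lower bounds need $k$ to be at least logarithmic in $n$. It also studies a multi-unit auction with linearly many winners, which is outside our regime.

Nisan and Segal~\cite{NS06} and Segal~\cite{Segal07} derive lower bounds from the size of the price space. Such bounds apply to verification as well. Cutting-plane methods find equilibria with polynomially many demand queries to each bidder~\cite{NS06,PLW17}. Prices computed on one sample of bidders approximately clear the market for another~\cite{HMRRV16}, but this does not give exact efficiency.

Clarkson's algorithm extends to LP-type problems~\cite{MSW96}, and it underlies streaming and distributed algorithms for linear programming~\cite{CC07,AKZ19,VWW20}. Chan and Chen~\cite{CC07} and Assadi, Karpov and Zhang~\cite{AKZ19} prove lower bounds for few passes or rounds by nesting instances along a convex curve. Our two-good construction uses the same geometric idea. Our information argument descends from pointer chasing~\cite{NW93}; see~\cite{DNO14,ANRW15} for round lower bounds in markets. These lower bounds restrict the number of rounds. Ours does not, and it identifies the exact cost per participant. We know of no earlier lower bound above $1+o(1)$ bits per bidder for convex markets with $b,d,k=n^{o(1)}$.

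A separate literature measures the communication caused by incentives~\cite{FS09,RSTWZ21}, and by dominant strategies in particular~\cite{DRV22,Qiu26}. The cost that we identify is present without any incentive constraint.

\section{Preliminaries}

\paragraph{Convex Markets.} Let $N=[n]$ be the set of bidders. The public supply $s$ is a vector of $d$ nonnegative $k$-bit integers. Each bidder privately holds a \emph{menu} of options $(a,\omega)$, where the bundle $a$ and the value $\omega$ consist of nonnegative $k$-bit integers. Every menu contains the empty option $(0,0)$, and no other option with $a=0$. Options can be mixed, so that bidder $i$ values a bundle $x\in\R^d_{\ge0}$ at
\[
v_i(x)=\max\Bigl\{\textstyle\sum_j\lambda_j\omega_j \;:\; \sum_j\lambda_ja_j\le x,\ \lambda\text{ a probability vector on her menu}\Bigr\}.
\]
At prices $p\in\R^d_{\ge0}$, her \emph{profit} is $u_i(p)=\max_{(a,\omega)}(\omega-a\cdot p)\ge0$. She is \emph{active} at $p$ if $u_i(p)>0$, and she \emph{demands} $x$ if $v_i(x)-p\cdot x=u_i(p)$.

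For $Q\subseteq N$, let $\OPT_Q$ be the maximum welfare obtainable by dividing at most $s$ among $Q$, and put
\[
F_Q(p)=s\cdot p+\sum_{i\in Q}u_i(p).
\]
Linear programming duality gives the following.

\begin{fact}\label{fact:dual}
$\OPT_Q=\min_{p\ge0}F_Q(p)$. A feasible allocation and a price vector are both optimal if and only if every bidder demands her bundle and every good with a positive price is sold out.
\end{fact}

The minimizers of $F_Q$ are the \emph{equilibrium prices} of $Q$. To select one of them, we compare the vectors $\Phi_Q(p)=(F_Q(p),p_1,\dots,p_d)$ lexicographically, and we let $p(Q)$ be the unique minimizer of $\Phi_Q$. We write $p^*=p(N)$.

The market has \emph{constant returns} if $\|a\|_1>\|s\|_1$ for every nonempty option. The valuations are then homogeneous of degree one on feasible bundles.

\paragraph{Pivotal Bidders.} Our bounds depend on how many bidders are needed to reproduce the equilibrium.

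\begin{definition}\label{def:pivotal}
A set $Q\subseteq N$ is \emph{sufficient} if $\min\Phi_Q=\min\Phi_N$, that is, if $\OPT_Q=\OPT_N$ and $p(Q)=p^*$. We fix a smallest sufficient set $B$, call its members \emph{pivotal}, and write $b=|B|$.
\end{definition}

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(i)] A set $Q$ is sufficient if and only if nobody outside $Q$ is active at $p(Q)$. Supersets of sufficient sets are sufficient.
\item[(ii)] If $w$ is the least number of bidders who receive goods in an efficient allocation, then $w\le b\le w+d$.
\item[(iii)] Under constant returns, the equilibrium prices of $Q$ are the solutions of $\min\{s\cdot p: p\ge0,\ u_i(p)=0\ \forall i\in Q\}$, and $b\le d$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $Q\subseteq Q'$ we have $\Phi_Q\le\Phi_{Q'}\le\Phi_N$ pointwise, which gives the second claim. If $Q$ is sufficient, then $F_Q(p^*)=F_N(p^*)$, so no outsider is active. Conversely, if no outsider is active, then $\min\Phi_N\le\Phi_N(p(Q))=\min\Phi_Q$.

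(ii) Since $\OPT_B=\OPT_N$, we have $w\le b$. Let $W$ be the set of $w$ winners. Consider the convex sets
\[
X=\{p\ge0:\Phi_W(p)<\Phi_N(p^*)\},\qquad I_i=\{p\ge0:u_i(p)=0\}\quad(i\notin W).
\]
As $F_W\ge\OPT_N$, every $I_i$ contains $p^*$. On the intersection of the $I_i$ we have $\Phi_W=\Phi_N$, so this intersection misses $X$. By Helly's theorem, $X\cap\bigcap_{i\in J}I_i=\emptyset$ for some $J$ with $|J|\le d$. If a member of $J$ is active at $p$, then $F_{W\cup J}(p)>F_W(p)\ge\OPT_N$. Otherwise $p\notin X$. In both cases $\Phi_{W\cup J}(p)\ge\Phi_N(p^*)$, so $W\cup J$ is sufficient.

(iii) Every feasible mixture puts positive weight on the empty option. By Fact~\ref{fact:dual}, all members of $Q$ therefore have zero profit at its equilibrium prices. This proves the first claim. Now apply Helly's theorem as above with $W=\emptyset$. The members of the resulting set $J$ are inactive at $p(J)$. Hence $p(J)\notin X$, and $J$ is sufficient.
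\end{proof}

\paragraph{Communication.} A deterministic protocol is a binary tree. At each internal node a designated bidder sends one bit, which may depend arbitrarily on her menu, and each leaf carries an output. All bits are public, and the auctioneer's announcements are free. Silence carries no information, so every question costs at least one bit. A randomized protocol is a distribution over deterministic ones. It is \emph{always correct} if each of them is correct on every market. Its cost on a market is the expected number of bits sent.

To verify a proposed equilibrium, one announces $p^*$ and the bundles of at most $b$ winners, and collects one confirmation from each bidder. This takes $n+\poly(b,d,k,\log n)$ bits, even if the announcement is charged. Small sub-markets can be solved by a standard method.

\begin{lemma}\label{lem:solve}
There is $\Lambda=\poly(d,k,\log n)$, with $\Lambda\ge\log n$, such that for every $Q$ the vector $p(Q)$ has encoding length at most $\Lambda$. Moreover, $\Lambda|Q|$ bits from the members of $Q$ suffice to compute $p(Q)$, their profits at $p(Q)$, and an efficient allocation among them together with their values for it.
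\end{lemma}

\begin{proof}
The epigraph of $F_Q$ is a polyhedron in $\R^{d+1}$ whose inequalities have integer coefficients of $O(k+\log n)$ bits, and $\min\Phi_Q$ is one of its vertices. A separation query is answered by asking each member of $Q$ for her best option, with ties broken in a fixed order. The ellipsoid method finds the lexicographically least vertex exactly with polynomially many separation queries~\cite[Chapter~6]{GLS88}. One more query gives the profits.

The run would be identical if each menu contained only the empty option and the reported ones. That reduced market therefore has welfare $\OPT_Q$, and the auctioneer can solve it by herself. The values in its solution are the true values, since they are lower bounds that sum to $\OPT_Q$.
\end{proof}

\section{Price Discovery via Sampling}\label{sec:upper}

Mechanism~\ref{mech} maintains a pool $Q$, which starts as a random sample $S$. The other bidders are split into $r$ groups and polled cyclically. For a price vector $p$, let $\theta(p)$ be the $r$-th largest of the profits $u_j(p)$ with $j\in S$. If $|S|<r$, let $\theta(p)=0$. We assume $n\ge2$.

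\begin{algorithm}[ht]
\DontPrintSemicolon
Set $r=\lceil n^{1/6}\rceil$\;
Put each bidder in $S$ independently with probability $n^{-1/3}$, and set $Q:=S$\;
Give each bidder $i$ an independent uniform group $g_i\in\{0,\dots,r-1\}$\;
\For{$t=1,\dots,r^2+1$}{
Compute and announce $p^t:=p(Q)$ and $\theta(p^t)$\;
\If{$t>r$, $p^t=p^{t-r}$ and $\theta(p^t)=0$}{\textbf{return} $p^t$ and an efficient allocation among $Q$\;}
Ask each $i\notin Q$ with $g_i\equiv t\pmod r$ whether $u_i(p^{t'})>\theta(p^{t'})$ for some $t'\le t$\;
Add to $Q$ those who answer yes\;
}
Solve the whole market by Lemma~\ref{lem:solve} and \textbf{return} the solution\;
\caption{\textsc{CyclicPolling}}\label{mech}
\end{algorithm}

\begin{proposition}\label{prop:correct}
Under sincere reporting, \textsc{CyclicPolling} always returns $p^*$ and an efficient allocation.
\end{proposition}

\begin{proof}
Suppose that it returns at step $t$ of the loop. Every outsider was polled in one of the steps $t-r,\dots,t-1$, and she denied being active at $p^{t-r}=p(Q)$. By Lemma~\ref{lem:basic}(i), the pool is sufficient. The last line is clearly correct.
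\end{proof}

\begin{proposition}\label{prop:ic}
With Groves transfers, \textsc{CyclicPolling} is ex-post incentive compatible for every outcome of its coins. The transfers require no additional communication.
\end{proposition}

\begin{proof}
The auctioneer accepts from each bidder only answers that are jointly consistent with some menu. She pays each bidder the total value that the others obtain, which is known by Lemma~\ref{lem:solve}. If the others are sincere, then any play of bidder $i$ is the sincere play of some menu, and her utility is the true welfare of the resulting allocation. By Proposition~\ref{prop:correct}, sincere play maximizes this welfare.
\end{proof}

We turn to the communication. For the rest of this section, assume $2b\le r$. The first lemma shows that the threshold never hides all of the missing pivotal bidders.

\begin{lemma}[Exposure]\label{lem:expose}
If $Q\supseteq S$ is not sufficient and $p=p(Q)$, then $u_i(p)>\theta(p)$ for some $i\in B\setminus Q$.
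\end{lemma}

\begin{proof}
We have $\Phi_Q(p)<\min\Phi_N=\min\Phi_B\le\Phi_B(p)$. The first and last vectors can differ only in their first coordinate, so $F_Q(p)<F_B(p)$. Thus
\[
\sum_{i\in B\setminus Q}u_i(p)>\sum_{j\in Q\setminus B}u_j(p)\ge(r-b)\,\theta(p)\ge b\,\theta(p).
\]
The middle inequality holds because, when $\theta(p)>0$, at least $r$ members of $S$ have profit at least $\theta(p)$. The sum on the left has at most $b$ terms.
\end{proof}

\begin{lemma}[Waiting Time]\label{lem:wait}
The number $T$ of polling steps satisfies $T\le(b+1)r$ and $\E[T]\le r+b(r+1)/2$. The last line of the mechanism is never reached.
\end{lemma}

\begin{proof}
For $i\in B\setminus S$, let $t_i$ be the first step $t$ with $u_i(p^t)>\theta(p^t)$, if there is one. Her \emph{window} runs from $t_i$ through the first $t\ge t_i$ with $t\equiv g_i\pmod r$. She joins the pool at the end of her window, unless the mechanism has stopped.

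Before step $t_i$ she always answers no, and these answers affect neither the pool nor the prices. Hence $t_i$ is determined by $S$ and the groups of the other bidders. Conditioned on these, the length of her window, if she has one, is uniform on $\{1,\dots,r\}$.

By Lemma~\ref{lem:expose}, every step that starts with an insufficient pool lies in some window. There are at most $br$ such steps, and at most $b(r+1)/2$ in expectation. Afterwards the pool remains sufficient and the price remains $p^*$. Only members of $B$ can be active at $p^*$, so $\theta(p^*)=0$. The mechanism therefore returns after at most $r$ further polling steps. Finally, $(b+1)r\le r^2$.
\end{proof}

The prices depend on the sample, so we bound the number of admissions for all prices at once.

\begin{lemma}[Few Admissions]\label{lem:admit}
Let $M=\lceil 8n^{1/3}(r+\Lambda+1+3\ln n)\rceil$. With probability at least $1-n^{-3}$, for every $p$ of encoding length at most $\Lambda$, fewer than $M$ bidders satisfy $u_i(p)>\theta(p)$.
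\end{lemma}

\begin{proof}
We may assume $M\le n$. Fix $p$, and fix $M$ bidders with the largest profits at $p$. If at least $r$ of them are sampled, then $\theta(p)$ is at least the $M$-th largest profit, as required. The expected number sampled is $Mn^{-1/3}\ge2r$. By the Chernoff bound, the failure probability is at most $\exp(-Mn^{-1/3}/8)\le e^{-\Lambda-1}n^{-3}$. There are at most $2^{\Lambda+1}$ vectors $p$.
\end{proof}

\begin{theorem}[Upper Bound]\label{thm:upper}
On every market with $b\le n^{1/6}/2$ pivotal bidders, the expected communication of \textsc{CyclicPolling} is at most
\[
\Bigl(1+\frac b2\Bigr)n+(b+1)^2\,n^{5/6}\,\poly(d,k,\log n).
\]
\end{theorem}

\begin{proof}
Except with probability $O(n^{-3})$, the conclusion of Lemma~\ref{lem:admit} holds, $|S|\le2n^{2/3}$, and every group has at most $n/r+n^{2/3}$ members. No run uses more than $O(r^2n\Lambda)$ bits, so the exceptional runs contribute $O(\Lambda)$ to the expectation.

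By Lemma~\ref{lem:wait}, the polls in the other runs contribute at most
\[
\E[T]\Bigl(\frac nr+n^{2/3}\Bigr)\le\Bigl(1+\frac b2\Bigr)n+O\bigl((b+1)n^{5/6}\bigr).
\]
In those runs the pool has at most $|S|+TM=O((b+1)n^{2/3}\Lambda)$ members. It is solved $T+1$ times, for a total of $O((b+1)^2n^{5/6}\Lambda^2)$ bits.
\end{proof}

\paragraph{Remark.} The transfers in Proposition~\ref{prop:ic} are paid by the auctioneer. To charge Clarke's payments instead, one runs the mechanism again on $N\setminus\{i\}$ for each winner $i$. The cost of these runs is not included in Theorem~\ref{thm:upper}.

\section{A Matching Lower Bound}\label{sec:lower}

We first prove a lower bound for a search problem on a tree. We then embed this problem in two kinds of markets.

\subsection{Searching a Marked Tree}

Fix $1\le b<n$ and put $L=64^{b+1}n^{10}$. The \emph{nodes} are the words over $[L]$ of length at most $b$. At every node, each bidder holds either nothing or a \emph{mark} $\ell\in[L]$. A node is \emph{simple} if exactly one bidder marks it, and that bidder is its \emph{owner}.

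Let $z_0$ be the root. If $z_t$ is simple with mark $\ell$, let $z_{t+1}=z_t\ell$. Let $G_t$ be the event that $z_0,\dots,z_{t-1}$ are all simple. Let $\cE$ be the event that $G_b$ holds and nobody marks $z_b$. By \emph{the owners} we mean the owners of the nodes on this path.

We draw the input as follows. Each bidder marks each node independently with probability $1/n$, and each mark is uniform in $[L]$. A node is simple with probability $q=(1-1/n)^{n-1}\ge1/4$, and unmarked with probability $q_0=(1-1/n)^n\ge1/4$. Thus $\pr[G_t]=q^t$ and $\pr[\cE]=q^bq_0\ge4^{-b-1}$.

\begin{theorem}[Search and Verification]\label{thm:tree}
Suppose that a deterministic protocol outputs a set of bidders, and that
\begin{enumerate}
\item[(a)] on $\cE$, the output contains only owners;
\item[(b)] on $G_{b+1}$, the output contains the owner of $z_b$.
\end{enumerate}
Then its expected length, conditioned on $\cE$, is at least $(1+b/2)n-3b$.
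\end{theorem}

Before the proof we divide a run into stages. Put $K=(b+1)n$. Run the protocol until it ends or has used $K$ bits, and call these bits \emph{real}. Then let the bidders $1,\dots,n$ send dummy zeros cyclically forever. From any point of this padded run, every bidder speaks within the next $2K$ bits.

Let $\tau_0=0$. On $G_{t+1}$, for $t<b$, \emph{stage $t$} starts after the first $\tau_t$ bits. It ends just before the owner of $z_t$ next speaks, at which point $\tau_{t+1}$ bits have been sent. Let $n_t$ be the number of distinct speakers in stage $t$.

On $G_t$, the \emph{history} $H_t$ consists of the first $\tau_t$ bits and of what every bidder holds at $z_0,\dots,z_{t-1}$. Let $Y_t$ record what the bidders hold in the subtree rooted at $z_t$. Let $Y'_t$ be an independent sample from the prior distribution on a subtree of that height.

The inputs that produce a given history $\eta$ form a product set. Indeed, both a transcript prefix and the contents of given nodes constrain each bidder separately, and together they determine the stage boundaries. Conditioned on $H_t=\eta$, the bidders' inputs are therefore independent. We can thus generate the run on $G_t$ in three steps:
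\begin{enumerate}
\item Draw $(H_t,Y_t)$.
\item Each bidder draws her full input from its conditional law, using only $H_t$, her own part of $Y_t$, and private coins.
\item Continue the padded protocol from $H_t$.
\end{enumerate}
The \emph{fresh experiment at $t$} is the same procedure with $Y_t$ replaced by $Y'_t$. If a bidder's part of $Y'_t$ is impossible given $H_t$, she uses a fixed arbitrary input.

We call two distributions, each restricted to an event, \emph{$\delta$-close} if they integrate every $[0,1]$-valued function to within $\delta$ of each other.

\begin{lemma}[Freshness]\label{lem:fresh}
Let $\Delta=2^b\sqrt{K/L}$.
\begin{enumerate}
\item[(i)] For $t\le b$, the laws of $(H_t,Y_t)$ and $(H_t,Y'_t)$, restricted to $G_t$, are $\Delta$-close. Hence so are the real experiment and the fresh experiment at $t$.
\item[(ii)] For $t<b$, in the fresh experiment at $t$ and conditioned on $z_t$ being simple, $n_t$ is uniform on $\{0,\dots,n-1\}$.
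\end{enumerate}
\end{lemma}

\begin{proof}
Consider the fresh experiment at $t<b$. Condition on $H_t$ and on $z_t$ being simple. Its owner $o$ and its mark $\ell$ are uniform on $[n]\times[L]$. They are independent of the private coins and of the contents $Z_1,\dots,Z_L$ of the subtrees of its children.

Let $\sigma$ be the continuation that would occur if the mark at $z_t$ were erased, with the same coins and the same $Z_1,\dots,Z_L$. Erasing the mark affects only bidder $o$. So the transcript of stage $t$ is the prefix $\sigma_o$ of $\sigma$ that precedes her first bit. Since $o$ is independent of $\sigma$, her place in the order of first appearances is uniform. This proves (ii).

The string $\sigma_o$ has fewer than $2K$ bits, and $Z_1,\dots,Z_L$ are independent given $o$. Therefore their mutual informations with $\sigma_o$ satisfy
\[
\sum_{j=1}^L I(Z_j;\sigma_o\mid o)\le I(Z_1,\dots,Z_L;\sigma_o\mid o)\le2K .
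\]
The index $\ell$ is uniform and independent of $(o,\sigma_o,Z_1,\dots,Z_L)$. By the inequalities of Pinsker and Jensen, the law of $(o,\ell,\sigma_o,Z_\ell)$ is within total variation distance $\delta=\sqrt{K/L}$ of the law of $(o,\ell,\sigma_o,Y'_{t+1})$. In the fresh experiment at $t$, the pairs $(H_{t+1},Y_{t+1})$ and $(H_{t+1},Y'_{t+1})$, restricted to $G_{t+1}$, are thus $\delta$-close.

Now suppose that (i) holds at $t$ with error $\delta_t$. Passing from the fresh experiment to the real one changes the law of each of these two pairs by at most $\delta_t$. So (i) holds at $t+1$ with error $2\delta_t+\delta$. As $\delta_0=0$, we obtain $\delta_t\le(2^t-1)\delta\le\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
We first bound the stages. For $t<b$, the number $n_t\le n$ is a function of $H_{t+1}$. On $G_{t+1}$, the event $\cE$ is a property of $Y_{t+1}$ with prior probability $q^{b-t-1}q_0$. Applying Lemma~\ref{lem:fresh} at $t+1$ and then at $t$ gives
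\begin{equation}\label{eq:stage}
\E[n_t\mathbf 1_{\cE}]\ \ge\ q^{b-t-1}q_0\,\E[n_t\mathbf 1_{G_{t+1}}]-n\Delta\ \ge\ \pr[\cE]\,\frac{n-1}2-2n\Delta .
\end{equation}

Next we show that almost everybody must speak again after the last stage. Say that bidder $i$ is \emph{dismissed} if the protocol ends within $K$ bits and its output omits $i$. Define two events within $G_b$:
\begin{itemize}
\item $U_i$: the node $z_b$ is unmarked, $i$ is dismissed, and $i$ sends no real bit after the first $\tau_b$ bits;
\item $V_i$: the node $z_b$ is marked by $i$ alone, and $i$ is dismissed.
\end{itemize}
By (b), $V_i$ has probability zero. In the fresh experiment at $b$ it therefore has probability at most $\Delta$. In that experiment, fix a history and coins for which $U_i$ occurs when $z_b$ is unmarked. Giving $i$ a mark at $z_b$ does not change the real bits, so it makes $V_i$ occur. An unmarked node is $n-1$ times as likely as a node marked by $i$ alone. So $U_i$ has probability at most $(n-1)\Delta$ in the fresh experiment, and at most $n\Delta$ in the real one.

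On $\cE\setminus\bigcup_iU_i$, the length of the protocol is at least
\[
n_0+\dots+n_{b-1}+(n-b).
\]
This is clear if the length exceeds $K$, since the displayed sum is at most $K$. Otherwise, by (a), all bidders except at most $b$ owners are dismissed. Each of them sends a real bit after the first $\tau_b\ge\sum_tn_t$ bits.

Together with \eqref{eq:stage}, this shows that the expected length given $\cE$ is at least
\[
b\,\frac{n-1}2+n-b-\frac{(2bn+Kn^2)\Delta}{\pr[\cE]}.
\]
Since $K\le n^2$, the last fraction is at most $2n^4\cdot2^bnL^{-1/2}\cdot4^{b+1}=1$. The theorem follows.
\end{proof}

\subsection{Two Goods}

\begin{theorem}[Lower Bound]\label{thm:lower}
There is an absolute constant $C$ with the following property. Let $1\le b<n$ and $k\ge Cb(b+\log n)$. Consider an always-correct protocol that finds an efficient allocation, or one that finds equilibrium prices, in markets with two goods. Its expected communication is at least
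\[
\Bigl(1+\frac b2\Bigr)n-3b
\]
on some market with at most $b$ pivotal bidders. In that market, at most $b$ bidders demand a nonzero bundle at $p^*$.
\end{theorem}

\begin{proof}
Put $D_t=2(8L)^{b-t}$ for $0\le t\le b$, and $R=8LD_0$. We give a position to each word of length at most $b+1$. The root has position $R/2$, and $\xi(z\ell)=\xi(z)+\ell D_t$ when $z$ has length $t$. All positions are even integers in $[R/2,3R/4)$. We use two further properties.
\begin{itemize}
\item If $z$ has length $t\le b$ and $z'$ extends $z$, then $0\le\xi(z')-\xi(z)<2LD_t$.
\item Distinct words of length $t$, where $1\le t\le b$, have positions that are distinct multiples of $D_{t-1}=8LD_t$.
\end{itemize}

\emph{The market.} Define bundles $A(c)=(R-c,\,c)$ and prices $P(x)=(x^2,\,(R-x)^2)$. Then
\[
A(c)\cdot P(x)=R\,(x-c)^2+Rc(R-c).
\]
The \emph{bid} of size $\mu$, center $c$ and radius $\rho$ asks for the bundle $\mu A(c)$ and offers the value $\mu R\,(c(R-c)+\rho^2)$. At prices $P(x)$, its value minus its cost is
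\begin{equation}\label{eq:profit}
\mu R\,\bigl(\rho^2-(x-c)^2\bigr).
\end{equation}
A bidder with mark $\ell$ at a node $z$ of length $t$ receives the bid of size $2^{b-t}$, center $\xi(z)-\ell D_t$ and radius $4LD_t$. A bidder who marks the root also receives the \emph{background bids}. These have size $2$ and radius $1$, and there is one for each odd center in $(0,R)$.

A bidder's menu consists of all sums of subsets of her bids, so each bid can be filled to any level in $[0,1]$. The supply is $s=2^{b+1}A(R/2)$. A bidder has at most $2R$ bids, so all numbers are at most $2^{b+1}R^4$. They have $O(b\log L)=O(b(b+\log n))$ bits. Each bidder can construct her menu from her own marks.

\emph{The equilibrium.} Suppose that $\cE$ or $G_{b+1}$ holds. Let $x=\xi(z_b)$ in the first case and $x=\xi(z_{b+1})$ in the second. A bid that comes from $z_t$ has its center within $3LD_t$ of $x$. A bid from any other node of length $t$ has its center more than $8LD_t-3LD_t$ away from $x$. By \eqref{eq:profit}, at prices $P(x)$ the bids on the path are strictly profitable, and the bids off the path are strictly unprofitable. The background bids at $x\pm1$ break even, and the other background bids are strictly unprofitable.

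Fill the bids on the path completely. Since $A$ is affine,
\[
2^{b+1-t}A\bigl(\xi(z_t)\bigr)-2^{b-t}A\bigl(\xi(z_t)-\ell D_t\bigr)=2^{b-t}A\bigl(\xi(z_t\ell)\bigr).
\]
By induction, the remaining supply is $2A(x)$ on $\cE$ and $A(x)$ on $G_{b+1}$. We exhaust it by filling the root owner's background bids at $x\pm1$, both to level $1/2$ or both to level $1/4$. By Fact~\ref{fact:dual}, this allocation is efficient and $P(x)$ is an equilibrium price vector.

At any equilibrium prices, the two partially filled bids must break even. Their bundles are linearly independent, so $P(x)$ is the only equilibrium price vector. The same argument applies to the sub-market of the owners, so the owners form a sufficient set. Every owner has positive profit. Every other bidder demands only the zero bundle, because $P(x)>0$. Hence in every efficient allocation, the bidders who receive goods are exactly the owners.

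\emph{The reduction.} Fix the coins of the protocol. If it finds an allocation, output the set of bidders who receive goods. If it finds prices, output $\emptyset$ when they equal $P(x)$ for a multiple $x$ of $D_{b-1}$, and output $N$ otherwise. Conditions (a) and (b) hold in both cases. Apply Theorem~\ref{thm:tree} and average over the coins. Some input in $\cE$ has the claimed expected cost, and its market has at most $b$ owners.
\end{proof}

Adding goods with zero supply that appear in no option extends the lower bound to every $d\ge2$. With Theorem~\ref{thm:upper}, we obtain our main result.

\begin{corollary}[Optimal Communication]\label{cor:law}
Let $d\ge2$ and $b\ge1$, with $b,d,k=n^{o(1)}$ and $k\ge Cb(b+\log n)$. Among always-correct protocols for efficient allocation, the optimal worst-case expected communication on markets with at most $b$ pivotal bidders is $(1+b/2+o(1))\,n$. The same holds for finding equilibrium prices.
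\end{corollary}

\paragraph{Remark.} The linear growth in $b$ persists if the allocation may be wrong with probability $\epsilon<1/2$ on each market. Lemma~\ref{lem:fresh} and \eqref{eq:stage} do not use correctness. On $\cE$, a correct allocation serves at most $b$ bidders, including the owner of $z_{b-1}$. If the protocol ends within $\min(K,\tau_{b-1})$ bits, its output is determined by $H_{b-1}$. By Lemma~\ref{lem:fresh}, the probability given $\cE$ of ending so early with a correct output is at most $b/n+\Delta/\pr[\cE]$. Every other correct run has length at least $n_0+\dots+n_{b-2}$. This sum is at most $(b-1)n$, so \eqref{eq:stage} gives an expected cost of at least $(1/2-\epsilon)(b-1)n-O(b^2)$.

\subsection{Constant Returns to Scale}

The bidders in Theorem~\ref{thm:lower} have limited capacities. Under constant returns at most $d$ bidders are pivotal, and we spend one good on each link of the chain.

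\begin{theorem}[Constant Returns]\label{thm:crs}
Fix $d\ge2$. There is a constant $C_d$ such that, for $n\ge d$ and $k\ge C_d\log n$, every always-correct protocol for markets with constant returns has expected communication at least $(d+1)n/2-3d$ on some such market. This holds whether the protocol finds an efficient allocation or equilibrium prices. If $k=n^{o(1)}$, then \textsc{CyclicPolling} uses at most $((d+2)/2+o(1))\,n$ bits in expectation on every such market.
\end{theorem}

\begin{proof}
The upper bound follows from Lemma~\ref{lem:basic}(iii) and Theorem~\ref{thm:upper}.

For the lower bound, take $b=d-1$. Let $y(\ell)=\ell$ for words of length one. For $1\le t\le b$, let $m_t$ be one more than the largest value of $y$ on nodes of length $t$. For such a node $z$ and $\ell\in\{0,\dots,L\}$, put
\[
y(z\ell)=(L+1)\bigl(m_t-y(z)\bigr)^2+\ell,\qquad \alpha(z)=2(L+1)\bigl(m_t-y(z)\bigr)>0 .
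\]
By induction, distinct nodes of equal length have distinct values of $y$.

A mark $\ell$ at the root becomes the constraint $p_1\ge\ell$. A mark $\ell$ at a node $z$ of length $t\ge1$ becomes
\begin{equation}\label{eq:crs}
\alpha(z)\,p_t+p_{t+1}\ \ge\ \alpha(z)\,y(z)+y(z\ell).
\end{equation}
A bidder who marks the root also receives \eqref{eq:crs} with $\ell=0$ for every $z$ of length $b$. Let $\Gamma=1+\max_z\alpha(z)$, and let the supplies be $s_t=\Gamma^{d-t}$. A constraint $a\cdot p\ge\omega$ enters its holder's menu as the option $(\|s\|_1+1)\cdot(a,\omega)$. The market has constant returns, and all numbers have $O_d(\log n)$ bits.

Suppose that $\cE$ or $G_{b+1}$ holds. On $\cE$, define $z_{b+1}=z_b0$. Let $p^\circ_t=y(z_t)$ for $1\le t\le d$. If $z_{t+1}=z_t\ell'$, then the slack of \eqref{eq:crs} at $p^\circ$ is
\[
(L+1)\bigl(y(z_t)-y(z)\bigr)^2+\ell'-\ell ,
\]
which is positive for $z\ne z_t$. So $p^\circ$ is feasible, and exactly $d$ constraints are tight, one for each of $z_0,\dots,z_b$. These constraints belong to owners, and each owner holds at least one of them.

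The tight constraints have normals $e_1$ and $\alpha(z_t)e_t+e_{t+1}$ for $1\le t\le b$. The supply is a unique combination of these normals, with coefficients $\lambda_d=1$ and $\lambda_t=s_t-\alpha(z_t)\lambda_{t+1}$. By downward induction, $0<\lambda_t\le s_t$. Since $p^\circ>0$, complementary slackness shows that $p^\circ$ is the unique equilibrium price vector and that exactly the owners receive goods. Also, $p^\circ_d$ is divisible by $L+1$ precisely on $\cE$. Theorem~\ref{thm:tree} now applies as in the previous proof.
\end{proof}

By Lemma~\ref{lem:basic}(iii), the prices in these markets solve a linear program in $d$ variables. Solving such a program exactly, with $O_d(\log n)$-bit constraints spread over $n$ machines, therefore requires $(d+1)n/2-3d$ bits in expectation, even on a shared blackboard.

\section{Markets without Complements}

A valuation is \emph{subadditive} if a combined bundle is never worth more than its parts together. For such valuations, a single screening pass in the spirit of~\cite{AFP22} suffices.

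\begin{lemma}[Shortlisting]\label{lem:short}
Suppose that each bidder has an $O(k)$-bit score for each of $d$ goods, and let $r\le n$. One can find, for every good, $r$ bidders with the highest scores using $n+O(dk\sqrt{drn})$ bits in expectation.
\end{lemma}

\begin{proof}
Sample each bidder with probability $\pi=\min(1,\sqrt{dr/n})$, and elicit the scores of the sample. For each good, announce the $r$-th highest sampled score, or $-\infty$ if there is none. Each other bidder says whether she exceeds some announced score, and if so she reveals her scores.

Order the bidders by decreasing score for one good. Those above its threshold precede the $r$-th sampled bidder, so their expected number is at most $r/\pi$. In total, $O(\sqrt{drn})$ bidders reveal their scores in expectation.
\end{proof}

\begin{theorem}[Divisible Goods]\label{thm:sub}
For convex markets with subadditive valuations, there is an always-correct protocol that finds $p^*$ and an efficient allocation. If fewer than $n^{1/6}$ bidders demand a nonzero bundle at $p^*$, its expected communication is at most $n+n^{7/12}\poly(d,k,\log n)$.
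\end{theorem}

\begin{proof}
Let the score $\gamma_{ij}$ be the initial slope of $t\mapsto v_i(te_j)$, which is a ratio of $k$-bit integers. Apply Lemma~\ref{lem:short} with $r=\lceil n^{1/6}\rceil$. Let $Q$ be the union of the shortlists, and let $\bar\gamma_j$ be the $r$-th highest score for good $j$.

Subadditivity and concavity give $v_i(x)\le\sum_j\gamma_{ij}x_j$. Hence no outsider is active at any $p\ge\bar\gamma$. Compute $p(Q)$. If $p(Q)\ge\bar\gamma$, then $Q$ is sufficient by Lemma~\ref{lem:basic}(i), and we return its solution. Otherwise we solve the whole market.

A bidder with $\gamma_{ij}\ge p^*_j$ for some $j$ demands a nonzero bundle at $p^*$. Under the hypothesis, therefore, $p^*_j>\bar\gamma_j$ for all $j$. Then $\Phi_Q=\Phi_N$ near $p^*$, and convexity gives $p(Q)=p^*$. So the test succeeds, and the cost follows from Lemmas~\ref{lem:solve} and~\ref{lem:short}.
\end{proof}

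For $b<n^{1/6}$, the markets in Theorem~\ref{thm:lower} satisfy every hypothesis of this theorem except subadditivity.

\begin{theorem}[Indivisible Items]\label{thm:indiv}
Consider $n>d$ bidders with normalized, monotone, subadditive $k$-bit valuations for $d$ indivisible items. The VCG outcome, with Clarke's payments, can be computed exactly with $n+O(d^2k\sqrt n)$ expected bits, plus the cost of one VCG auction among at most $d(d+1)$ of the bidders.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:short} to the values of single items, with $r=d+1$, and let $Q$ be the union of the shortlists. Take an optimal allocation for $N$, or for $N\setminus\{i\}$. Remove all items held outside $Q$. Give each of them in turn to an empty-handed member of its own shortlist, avoiding $i$. At most $d-1$ bidders hold other items, so such a member exists.

By subadditivity, the welfare does not decrease. Thus $\OPT_Q=\OPT_N$, and $\OPT_{Q\setminus\{i\}}=\OPT_{N\setminus\{i\}}$ for every $i$. The VCG outcome for $Q$ is therefore a VCG outcome for $N$.
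\end{proof}

The final auction costs $\poly(d,k)$ bits for gross substitutes~\cite{NS06}, and at most $d(d+1)2^dk$ bits in general.

\section{Concluding Remarks}

In large convex markets with few pivotal bidders, at least two goods and sufficiently precise valuations, the worst-case cost of exact price discovery is $1+b/2+o(1)$ bits per bidder. One bit pays for verification, and the rest pays for locating the pivotal bidders one after another.

Three questions remain open. Under constant returns, our bounds differ by half a bit per bidder. We have not determined the optimal constant when Clarke's payments must also be computed. Finally, our lower bound needs precision that grows with $b$, and we do not know the optimal cost when $k$ is smaller.

\end{document}
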